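\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{Approximate pure Nash equilibria in polynomial congestion games with bounded weights: an asymptotically optimal ratio and fixed-parameter runtimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted congestion games with $N$ players, weights in $[1,W]$, and polynomial latencies of degree at most $d$ with nonnegative coefficients. Ren, Wu, Xu and Yang compute a $\frac{\rho_0}{1-\epsilon}$-approximate pure Nash equilibrium of such a game, where $\rho_0=\frac{2W(d+1)}{2W+d+1}$, and their general iteration bound contains the factor $N^{d+1}$. We replace $\rho_0$ by
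\[
\rho(d,W)=\max_{j\in\{1,2,\dots\}}\Big[W\big(1-(1-W^{-1/j})^d\big)^j\Big]^{1/(j+1)}\le\min\{\sqrt W,d\}.
\]
This ratio is optimal as $d\to\infty$, uniformly in $W$: approximate equilibria with a ratio below $(1-O(d^{-1/4}))\rho(d,W)$ need not exist. We also give an initial profile from which the iteration bound is linear in $N$. For network games and games with explicitly listed strategies, we obtain a deterministic algorithm with ratio $\rho(d,W)/(1-\epsilon)$. Its runtime is $A\,(2dW/\epsilon)^{O(d)}$ times a fixed polynomial in the input size, where $A$ is the largest ratio of two positive coefficients.
\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{weighted congestion game}, each player places an unsplittable demand on a set of resources, and the latency of a resource grows with its load. Pure Nash equilibria exist when all demands are equal \cite{Ros}. With unequal demands they can fail to exist, even for quadratic latencies \cite{GMV}. One therefore looks for \emph{$\alpha$-approximate pure Nash equilibria}, in which no player can lower her cost by a factor greater than $\alpha$. The basic questions are how small $\alpha$ can be and how quickly such a profile can be found.

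Ren, Wu, Xu and Yang \cite{RWXY} consider games with $N$ players, $E$ resources, weights in $[1,W]$, and polynomial latencies of degree at most $d$. The coefficients are nonnegative, and any two positive ones differ by a factor of at most $A$. Their main result \cite[Theorems 5 and 6]{RWXY} is a best response dynamic that reaches ratio $\frac{\rho_0}{1-\epsilon}$, for $\rho_0=\frac{2W(d+1)}{2W+d+1}$, in
\begin{equation}\label{eq:old}
O\Big(\frac{dEAW^{d+1}}{\epsilon}\cdot N^{d+1}\log(Nc_{\max})\Big)
\end{equation}
iterations. Here $c_{\max}$ is the largest possible cost of a player. If all players have the same strategy set, their bound is $O(N(1+W)^{d+1}\epsilon^{-1}\log(Nc_{\max}))$.

We work in the same model. We improve both the ratio and the dependence on $N$, and we show that the new ratio is asymptotically the best possible.

\subsection{Our contribution}

Put $\varphi(z)=1-(1-z)^d$ for $z\in[0,1]$, and define
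\begin{equation}\label{eq:rho}
\rho_j=\big[W\varphi(W^{-1/j})^j\big]^{1/(j+1)}\quad(j=1,2,\dots),
\qquad \rho=\rho(d,W)=\max_{j\ge1}\rho_j .
\end{equation}

\paragraph{A smaller ratio.}
Every game in the model has a $\rho$-approximate pure Nash equilibrium (Theorem~\ref{th:potential}). A best response dynamic reaches ratio $\frac{\rho}{1-\epsilon}$ from any initial profile, within both iteration bounds of \cite{RWXY} (Theorems~\ref{th:particular} and~\ref{th:general}). We have $\rho\le\min\{\sqrt W,d\}$, and $\rho<\rho_0$ unless $d=W=1$. The following table compares the orders of magnitude.
\[
\begin{array}{c|cccc}
 & W\le d & d\le W\le d^{3/2} & d^{3/2}\le W\le d^2 & W=d^j\ (j=1,2,\dots)\\ \hline
\rho_0 & \Theta(W)&\Theta(d)&\Theta(d)&\Theta(d)\\
\rho & \Theta(\sqrt W)&\Theta(\sqrt d)&\Theta(W^{1/3})&\Theta(d^{j/(j+1)})
\end{array}
\]
The proof uses an approximate potential that scales a player's latency by a nonlinear function of her weight.

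\paragraph{A smaller dependence on $N$.}
If the dynamic starts from a suitable rounding of a nonatomic equilibrium, it stops after
\[
O\Big(\frac{dEAW^{d+1}}{\epsilon}\cdot\big(N+(600d^4/\epsilon^2)^{d+1}\big)\Big)
\]
iterations (Theorem~\ref{th:warm}), and \eqref{eq:old} remains valid as well. For network games and games with explicitly listed strategies, this initial profile can be computed deterministically in polynomial time. For these games the problem is thus fixed-parameter tractable in $(d,W,A,1/\epsilon)$, whereas the exponent of $N$ in \eqref{eq:old} grows with $d$.

\paragraph{A matching lower bound.}
There is an absolute constant $C_0$ such that, for all $d$, $W$ and $1\le\alpha<(1-C_0d^{-1/4})\rho(d,W)$, some game in the model has no $\alpha$-approximate pure Nash equilibrium (Theorem~\ref{th:lower}). In particular, for each $W\ge 1$, the best ratio that holds for all degrees is exactly $\sqrt W$. The games in this construction have player-specific strategy sets.

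\subsection{Related work}

Potential functions exist for unweighted games \cite{Ros} and for affine latencies \cite{FKS}. Approximate potentials go back to Chen and Roughgarden \cite{CR}. For polynomial latencies and arbitrary weights, existence was proved with ratio $d!$ by Caragiannis et al.\ \cite{CFGS}, with $d+1$ by Hansknecht, Klimm and Skopalik \cite{HKS}, and with $d$ by Caragiannis and Fanelli \cite{CF}; see also the framework of \cite{GP}. The weight-dependent ratio $\rho_0$ is due to Christodoulou et al.\ \cite{CGGS}. The analyses in \cite{HKS,CF} also give sharper constants for individual degrees, namely $4/3$, about $1.785$ and about $2.326$ for $d=2,3,4$. These are smaller than $\rho(d,W)$ when $W$ is large enough, so the restriction to $d\to\infty$ in our optimality claim is needed.

Our potential builds on three known ideas: inserting the load piece by piece \cite{Ros,HKS}, player-dependent scaling \cite{MS}, and a correction term for each user of a resource \cite{CF}. The new ingredients are the choice of scaling function and the maximization over all ways of splitting the load.

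On the negative side, Christodoulou et al.\ \cite{CGGPW} construct games without $\alpha$-approximate equilibria for some $\alpha=\Omega(\sqrt d/\ln d)$. Their weight ratio is $W=2d/\ln d$, for which our results give the threshold $(1-o(1))\sqrt{2d/\ln d}$. We borrow their idea of coupling heavy and light players through resources of both low and high degree. The use of steep resources to enforce logical constraints comes from \cite{SV,CGGPW}.

Chien and Sinclair \cite{CS} prove fast convergence in symmetric unweighted games with bounded jumps, by letting one player imitate another. Ren et al.\ \cite{RWXY} adapt that argument to weighted games, and Theorem~\ref{th:particular} reuses it. The algorithms of \cite{FGKS,GNS} have the much larger ratio $d^{d+o(d)}$, but for fixed $d$ they are polynomial even when $A$ and $W$ are exponentially large. They are therefore incomparable with \cite{RWXY} and with our algorithms. It is also known that high congestion or a large population permits ratios close to $1$ \cite{CF,SSZ}. Theorem~\ref{th:warm} assumes neither. It uses the convex program of Beckmann et al.\ \cite{BMW} and the method of conditional expectations \cite{Rag}.

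\subsection{Outline of the paper}

Section~\ref{sec:model} introduces the model and the potential. Section~\ref{sec:alg} gives the two algorithms and their runtimes, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:summary} concludes. The lemmas are proved in Appendix~\ref{app}.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Weighted congestion games}

A game $\Gamma$ has a set $\N$ of $N$ players and a set $\E$ of $E$ resources. Player $u$ has a weight $w_u$ and a nonempty set $\Sigma_u$ of strategies, each a nonempty subset of $\E$. Resource $e$ has a latency function $c_e$. For a profile $S=(s_u)_{u\in\N}$, the \emph{load} of $e$ and the \emph{latency} of $u$ are
\[
x_e(S)=\sum_{u:\,e\in s_u}w_u,\qquad \ell_u(S)=\sum_{e\in s_u}c_e(x_e(S)).
\]
The cost of $u$ is $w_u\ell_u(S)$, and $c_{\max}$ is its maximum over all $u$ and $S$. The total cost is $C(S)=\sum_uw_u\ell_u(S)=\sum_ex_e(S)c_e(x_e(S))$.

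For $\alpha\ge1$, a strategy $s'_u\in\Sigma_u$ is an \emph{$\alpha$-move} at $S$ if $\alpha\,\ell_u(s'_u,S_{-u})<\ell_u(S)$. A profile without $\alpha$-moves is an \emph{$\alpha$-approximate pure Nash equilibrium}. We impose the two conditions of \cite{RWXY}.

\begin{condition}\label{con:w}
All weights lie in $[1,W]$.
\end{condition}

\begin{condition}\label{con:c}
Each $c_e(x)=\sum_{k=0}^da_{e,k}x^k$ is a nonzero polynomial with nonnegative coefficients, where $d\ge1$. The ratio of any two positive coefficients in the game is at most $A$.
\end{condition}

In Sections~\ref{sec:model} and~\ref{sec:alg} we scale the latencies so that the smallest positive coefficient is $1$. Then $a_{e,k}\le A$ and $\ell_u(S)\ge1$. We write $[n]=\{1,\dots,n\}$ and use the convention $0^0=1$.

\subsection{The ratio $\rho$ and virtual weights}

The first lemma justifies the comparisons made in the introduction.

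\begin{lemma}\label{le:rho}
The maximum in \eqref{eq:rho} is attained, and the following hold.
\begin{itemize}
\item[a.] $1\le\rho\le\min\{\sqrt W,d\}\le\rho_0$. The last inequality is strict unless $d=W=1$.
\item[b.] $(1-1/\eu)\bar\rho\le\rho\le\bar\rho$, where $\bar\rho=\max_{j\ge1}\min\{W,d^j\}^{1/(j+1)}$.
\item[c.] $\rho\ge\sqrt{W(1-\eu^{-d/W})}$.
\end{itemize}
\end{lemma}

In our potential, a player of weight $w$ counts with a \emph{virtual weight} $g(w)$. To see why, consider the effect of one player on $\int_0^{x_e}c_e$. Where $c_e$ varies slowly, this effect is proportional to her weight. Where $c_e$ is steep, it hardly depends on her weight. Parts b and c of the next lemma handle these two situations, respectively.

\begin{lemma}[Virtual weights]\label{le:g}
There is a continuous nondecreasing function $g:[0,W]\to[0,\infty)$ such that
\begin{itemize}
\item[a.] $g(w)=w$ on $[0,1]$, and $g(w)/w$ is nonincreasing on $(0,W]$;
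\item[b.] $w\le\rho\,g(w)$ for $1\le w\le W$;
\item[c.] $g(v)\varphi(w/v)\le\rho\,g(w)$ for $1\le w\le v\le W$.
\end{itemize}
\end{lemma}

We fix such a function. Note that $g(w)\le w$ everywhere and $g(w)\ge1$ on $[1,W]$.

\subsection{Approximate potential functions}

\begin{definition}\label{def:psi}
Let $\Psi_0(x)=x$, $h_0(w)=0$, $\Psi_1(x)=x^2/2$ and $h_1(w)=w^2/2$. For $2\le k\le d$, $v\in(0,W]$ and $x\in\mathbb R$, let
\[
\gamma_{k,v}(x)=g(v)\int_0^{\max\{x,0\}}\min\{1,z/v\}\,kz^{k-1}\,dz .
\]
For these $k$, put $h_k(w)=g(w)w^k/(k+1)$ and
\begin{equation}\label{eq:psi}
\Psi_k(x)=\sup\ \sum_{i=1}^n\gamma_{k,v_i}(x-v_1-\dots-v_{i-1})\qquad(x\ge0),
\end{equation}
where the supremum is over all finite sequences $v_1,\dots,v_n\in(0,W]$.
\end{definition}

Thus $\Psi_k(x)$ is the largest value of a Rosenthal-type sum over all ways of splitting the load $x$ among fictitious players. These functions appear only in the analysis, and the algorithms never evaluate them.

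\begin{lemma}\label{le:psi}
For $0\le k\le d$, the function $\Psi_k$ is finite, nonnegative and convex, and the following hold.
\begin{itemize}
\item[a.] If $w\in[1,W]$ and $x\ge w$, then
\[
g(w)x^k\le\Psi_k(x)-\Psi_k(x-w)+h_k(w)\le\rho\,g(w)x^k.
\]
\item[b.] The right derivative satisfies $x^k\le\Psi_k'(x)\le(x+W)^k$ for $x>0$.
\item[c.] If $k\ge1$, then $\frac{1}{k+1}x^{k+1}\le\Psi_k(x)\le\frac{k}{k+1}x^{k+1}$ and $0\le h_k(w)\le\frac1{k+1}w^{k+1}$.
\end{itemize}
\end{lemma}

Given positive multipliers $\theta=(\theta_{e,k})$, define
\[
\Phi^\theta(S)=\sum_{e\in\E}\sum_{k=0}^d\theta_{e,k}\,a_{e,k}\Big(\Psi_k(x_e(S))+\sum_{u:\,e\in s_u}h_k(w_u)\Big).
\]
We write $\Phi$ when all multipliers equal $1$. Other multipliers are needed only in Section~\ref{sec:warm}.

\begin{theorem}[Existence]\label{th:potential}
Let $\Gamma$ satisfy Conditions~\ref{con:w}--\ref{con:c}, and let all $\theta_{e,k}$ lie in $[\theta^-,\theta^+]$, where $\theta^->0$. For every profile $S$ and every deviation $S'=(s'_u,S_{-u})$,
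\begin{equation}\label{eq:pot}
\Phi^\theta(S)-\Phi^\theta(S')\ge g(w_u)\big(\theta^-\ell_u(S)-\theta^+\rho\,\ell_u(S')\big).
\end{equation}
Moreover, $1\le\Phi(S)\le C(S)$, and every minimizer of $\Phi$ is a $\rho$-approximate pure Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\Phi^\theta(S_{-u})\ge0$ be the value of the potential when player $u$ is absent. Summing Lemma~\ref{le:psi}a over the resources and monomials that she uses gives
\[
\Phi^\theta(S)-\Phi^\theta(S_{-u})\ge\theta^-g(w_u)\ell_u(S),\qquad
\Phi^\theta(S')-\Phi^\theta(S_{-u})\le\theta^+\rho\,g(w_u)\ell_u(S').
\]
Subtraction yields \eqref{eq:pot}, so every $\rho$-move strictly decreases $\Phi$. The first inequality also gives $\Phi(S)\ge1$. Finally, Lemma~\ref{le:psi}c and $\sum_{u:e\in s_u}w_u^{k+1}\le x_e(S)^{k+1}$ show that the bracket in the definition of $\Phi$ is at most $x_e(S)^{k+1}$ for $k\ge1$. For $k=0$ it equals $x_e(S)$. Hence $\Phi(S)\le C(S)$.
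\end{proof}

\section{Computing $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibria}\label{sec:alg}

Throughout this section, $\epsilon\in(0,1)$ and $\rho$ is given by \eqref{eq:rho}.

\subsection{A $\frac{\rho}{1-\epsilon}$ best response dynamic}

\subsubsection{The algorithm}

Algorithm~\ref{alg:one} differs from the second algorithm of \cite{RWXY} in its smaller threshold and in selecting the moving player by latency.

\begin{algorithm}[H]
\caption{A $\frac{\rho}{1-\epsilon}$ best response dynamic}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE A game $\Gamma$, a number $\epsilon\in(0,1)$ and a profile $S^{(0)}$
\STATE $t\leftarrow0$
\WHILE{some player has a $\frac{\rho}{1-\epsilon}$-move at $S^{(t)}$}
\STATE among these players, let $u_t$ have the largest latency
\STATE obtain $S^{(t+1)}$ by moving $u_t$ to a best response, and set $t\leftarrow t+1$
\ENDWHILE
\RETURN $S^{(t)}$
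\end{algorithmic}
\end{algorithm}

\subsubsection{Runtime analysis of Algorithm~\ref{alg:one}}

By \eqref{eq:pot} and $g(w_{u_t})\ge1$, every iteration satisfies
\begin{equation}\label{eq:drop}
\Phi(S^{(t)})-\Phi(S^{(t+1)})\ge\epsilon\,\ell_{u_t}(S^{(t)}).
\end{equation}

\begin{theorem}[Particular case]\label{th:particular}
Let $\Gamma$ satisfy Conditions~\ref{con:w}--\ref{con:c}, and let all players have the same strategy set. From any initial profile, Algorithm~\ref{alg:one} reaches a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium in at most $NW(1+W)^d\epsilon^{-1}\ln(Nc_{\max})$ iterations.
\end{theorem}

\begin{proof}
We claim that $\ell_u(S^{(t)})\le(1+W)^d\ell_{u_t}(S^{(t)})$ for every player $u$. If $u$ has a $\frac\rho{1-\epsilon}$-move, this follows from the choice of $u_t$. Otherwise, let $s^*$ be the new strategy of $u_t$. For $e\in s^*$,
\[
x_e(s^*,S^{(t)}_{-u})\le x_e(S^{(t+1)})+W\le(1+W)x_e(S^{(t+1)}).
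\]
Therefore
\[
\ell_u(S^{(t)})\le\tfrac{\rho}{1-\epsilon}\,\ell_u(s^*,S^{(t)}_{-u})
\le\tfrac{\rho}{1-\epsilon}(1+W)^d\ell_{u_t}(S^{(t+1)})
<(1+W)^d\ell_{u_t}(S^{(t)}),
\]
as claimed. It follows that $\Phi(S^{(t)})\le C(S^{(t)})\le NW(1+W)^d\ell_{u_t}(S^{(t)})$. By \eqref{eq:drop}, each iteration multiplies $\Phi$ by at most $1-\epsilon/(NW(1+W)^d)$. Since $1\le\Phi\le Nc_{\max}$, the bound follows.
\end{proof}

\begin{theorem}[General case]\label{th:general}
Let $\Gamma$ satisfy Conditions~\ref{con:w}--\ref{con:c}. From any initial profile, Algorithm~\ref{alg:one} reaches a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium in at most $(d+1)EA(NW)^{d+1}/\epsilon$ iterations.
\end{theorem}

\begin{proof}
We have $0\le\Phi\le C\le(d+1)EA(NW)^{d+1}$, and by \eqref{eq:drop} each iteration decreases $\Phi$ by at least $\epsilon$.
\end{proof}

\subsection{A refined dynamic with a rounded initial profile}\label{sec:warm}

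The factor $N^{d+1}$ in Theorem~\ref{th:general} comes from the range of $\Phi$. We avoid it by starting at a profile that nearly minimizes $\Phi^\theta$ for some multipliers close to $1$. The multipliers absorb the rounding errors on heavily loaded resources.

\subsubsection{The algorithm}

Let $\pi=(\pi_u)_{u\in\N}$ be a profile of independent mixed strategies, with expected loads $y_e=\Ex_\pi[x_e(S)]$. Its Beckmann potential is $B(\pi)=\sum_e\int_0^{y_e}c_e(z)\,dz$. Put
\[
K=EAd^2(NW)^{d+1},\qquad\delta=\frac{\epsilon}{5d},\qquad\Lambda=\frac{600d^4}{\epsilon^2}.
\]
Given $\pi$, let $\mu_e=\max\{y_e,W\}$, and define the following functions of a pure profile $S$:
\begin{gather*}
P(S)=\sum_ec_e(y_e)\,x_e(S),\qquad
Q_e(S)=\bigg(\frac{6\big((x_e(S)-y_e)^2+W^2\big)}{\delta^2\mu_e}\bigg)^{d+1},\\
H(S)=P(S)-\min_{S'}P(S')+(d+1)A\sum_eQ_e(S).
\end{gather*}

\begin{algorithm}[H]
\caption{A $\frac{\rho}{1-\epsilon}$ best response dynamic with a rounded initial profile}\label{alg:two}
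\begin{algorithmic}[1]
\REQUIRE A game $\Gamma$ and a number $\epsilon\in(0,1)$
\STATE find $\pi$ with $B(\pi)\le\min B+1/(2K)$, and define $H$ from $\pi$
\STATE fix the players' strategies one at a time, each in the support of $\pi_u$, so that the conditional expectation of $H$ never increases; call the result $S^{(0)}$
\STATE run Algorithm~\ref{alg:one} from $S^{(0)}$
\end{algorithmic}
\end{algorithm}

The next condition is needed only to bound the time spent on each step.

\begin{condition}\label{con:rep}
All data, including $\epsilon$, are rational, and each latency is given by its $d+1$ coefficients. Each $\Sigma_u$ is either listed explicitly or is the set of paths between two given nodes of a directed graph with arc set $\E$.
\end{condition}

\subsubsection{Runtime analysis of Algorithm~\ref{alg:two}}

The first lemma bounds $H(S^{(0)})$ independently of $N$. The second shows that $H(S^{(0)})$ controls how far a perturbed potential can fall.

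\begin{lemma}\label{le:H}
The profile $S^{(0)}$ satisfies $H(S^{(0)})\le1+5(d+1)EA(\Lambda W)^{d+1}$. Under Condition~\ref{con:rep}, Steps 1 and 2 can be carried out deterministically in polynomial time, with an exponent independent of $d$.
\end{lemma}

\begin{lemma}\label{le:theta}
There are multipliers $\theta_{e,k}\in[1-\epsilon/4,1+\epsilon/4]$ such that every profile $S$ satisfies
\[
\Phi^\theta(S^{(0)})-\Phi^\theta(S)\le H(S^{(0)})+dEANW^{d+1}.
\]
\end{lemma}

\begin{theorem}[General case, rounded initial profile]\label{th:warm}
Let $\Gamma$ satisfy Conditions~\ref{con:w}--\ref{con:c}. Every sequence of $\frac\rho{1-\epsilon}$-moves from the profile $S^{(0)}$ of Algorithm~\ref{alg:two} has length at most
\[
\frac{22\,dEAW^{d+1}}{\epsilon}\,\big(N+\Lambda^{d+1}\big).
\]
If Condition~\ref{con:rep} also holds, a $\frac\rho{1-\epsilon}$-approximate pure Nash equilibrium can be computed deterministically in time $A\,(2dW/\epsilon)^{O(d)}\,I^{O(1)}$. Here $I$ is the input size, and the implied constants are absolute.
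\end{theorem}

\begin{proof}
Take $\theta$ from Lemma~\ref{le:theta}. By \eqref{eq:pot}, a $\frac\rho{1-\epsilon}$-move of player $u$ at $S$ decreases $\Phi^\theta$ by at least
\[
g(w_u)\,\ell_u(S)\Big(1-\frac\epsilon4-\Big(1+\frac\epsilon4\Big)(1-\epsilon)\Big)\ge\frac\epsilon2 .
\]
By Lemmas~\ref{le:H} and~\ref{le:theta}, the total decrease is at most $11\,dEAW^{d+1}(N+\Lambda^{d+1})$. This proves the first statement.

Under Condition~\ref{con:rep}, best responses are found by enumeration or by a shortest path computation. To keep all arithmetic rational, run Steps 1 and 2 with $\epsilon/2$, and use a rational threshold in $[\frac{\rho}{1-\epsilon/2},\frac{\rho}{1-\epsilon}]$ in Step 3. Since $1\le\rho_j\le W^{1/(j+1)}$, such a threshold is found by approximating the first $O(1+\epsilon^{-1}\log W)$ numbers $\rho_j$. The first statement, applied with $\epsilon/2$, and Lemma~\ref{le:H} then give the time bound.
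\end{proof}

\section{Asymptotic optimality of the ratio $\rho$}\label{sec:lower}

\begin{theorem}[Nonexistence]\label{th:lower}
There is an absolute constant $C_0$ with the following property. For all $d\ge1$, $W\ge1$ and $1\le\alpha<(1-C_0d^{-1/4})\rho(d,W)$, there is a game that satisfies Conditions~\ref{con:w}--\ref{con:c} with $A=1$, has two strategies per player, and has no $\alpha$-approximate pure Nash equilibrium.
\end{theorem}

By enlarging $C_0$, we may assume that $d$ exceeds any given absolute constant. All implied constants in this section are absolute.

The game is a ring of groups of players, called stages. Each player is either \emph{on} or \emph{off}, and each stage wants to copy its predecessor. Along the ring, the weights rise from $1$ in $j$ equal multiplicative steps and then fall back to $1$. Steep resources make the players of a stage switch in a prescribed order, and they prevent the ring from being entirely on or entirely off.

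\subsection{The game}

\paragraph{Parameters.}
Let $j^*$ attain the maximum in \eqref{eq:rho}, and put
\[
r=\lceil d^{0.3}\rceil,\quad k=\lceil4\log_2d\rceil,\quad j=\min\{j^*,r\},\quad D=\min\{W^{1/j^*},d^{5/4}\},\quad V=D^j.
\]
Then $1\le V\le\min\{W,d^{2r}\}$ and $k\le d$.

\paragraph{Links.}
A \emph{link} is a template for a resource with a monomial latency $f$. It has $n$ senders of weight $w$, and $m$ layers of $b$ receivers of weight $w'$. The receivers are indexed by $R=[m]\times[b]$, with the layer as first coordinate. For $p\in[n]$ and for $\nu\in R$ in layer $l$, put
\[
\beta(p)=f(pw+mbw'),\qquad\sigma(\nu)=f\big(nw+(m-l)bw'+w'\big).
\]
So $\beta(p)$ is the latency with $p$ senders and all receivers present. Likewise, $\sigma(\nu)$ is the latency with all senders, receiver $\nu$, and all later layers present. Write $\bar\beta=\sum_p\beta(p)$ and $\bar\sigma=\sum_\nu\sigma(\nu)$, and normalize by $\hat\beta=\beta/\bar\beta$ and $\hat\sigma=\sigma/\bar\sigma$. The \emph{gain} of the link is $G=\bar\sigma/\bar\beta$. We use two kinds of link.
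\begin{itemize}
\item An \emph{upward link} has $w'=Dw$, $f(x)=x^d$, $n=\lceil kD/d\rceil$ and $m=b=1$. Here $n\le kd^{1/4}+1\le r$. Its gain $G_\uparrow$ does not depend on $w$.
\item The \emph{downward link} has $w=V$, $w'=1$, $f(x)=x^k$, $n=2r$, $m=r$ and $b=\lfloor V\rfloor$. Its gain is $G_\downarrow$.
\end{itemize}
Let $\tau=(G_\uparrow^jG_\downarrow)^{1/(j+1)}$.

\begin{lemma}\label{le:links}
For both kinds of link, $f(mbw')\le d^{-4}\sigma(\nu)$ for every $\nu$, and all values of $\beta$ and $\sigma$ lie in $[5^{-k}\beta(n),\beta(n)]$. Moreover,
\[
1/r\le G_\uparrow\le1\qquad\text{and}\qquad\big(1-O(d^{-1/4})\big)\rho\le\tau\le d^{5/4}.
\]
\end{lemma}

\paragraph{Players.}
The stages are indexed by $i\in\mathbb Z_{3(j+1)}$. Let $\langle i\rangle\in\{0,\dots,j\}$ be the residue of $i$ modulo $j+1$. The players of stage $i$ have weight $D^{\langle i\rangle}$. Link $i$ has its senders in stage $i$ and its receivers in stage $i+1$. It is upward if $\langle i\rangle<j$ and downward otherwise, and its data carry the subscript $i$. The numbers $\kappa_i=(G_\uparrow/\tau)^{\langle i\rangle}$ satisfy
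\begin{equation}\label{eq:kappa}
\kappa_{i-1}G_{i-1}=\tau\kappa_i\qquad\text{for all }i.
\end{equation}

Stage $i$ has one player $u=(\nu,p)$ for each $\nu\in R_{i-1}$ and $p\in[n_i]$. Her \emph{scale} is $\lambda_u=\kappa_i\,\hat\sigma_{i-1}(\nu)\,\hat\beta_i(p)$. Her \emph{rank} is $(l-1)n_i+p$, where $l$ is the layer of $\nu$.

The three stages with $\langle i\rangle=j$ are the \emph{heavy} stages. Each has $2r$ players of weight $V$, with ranks $1,\dots,2r$. The other stages are \emph{ordinary}. In an ordinary stage, the ranks are $1,\dots,m_{i-1}n_i\le r^2$, and each rank is held by $b_{i-1}\le V$ players.

\paragraph{Resources.}
Every player has two strategies, on and off. They consist of the following resources.
\begin{description}
\item[R1.] For each $i$, $\nu\in R_{i-1}$ and $p'\in[n_{i+1}]$, there is a resource with latency
\[
\kappa_i\,\hat\sigma_{i-1}(\nu)\,\hat\beta_{i+1}(p')\,f_i(x)/\bar\beta_i .
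\]
It belongs to the on-strategies of the $n_i$ players $(\nu,\cdot)$ of stage $i$, and to the off-strategies of the $|R_i|$ players $(\cdot,p')$ of stage $i+1$.
\item[R2.] The on-strategy of each player $u$ contains a private resource of constant latency $\lambda_u/d$.
\end{description}
The remaining resources are \emph{guards}. A guard is specified by a set $T$ of players of a common weight $w$, a prescribed strategy for each of them, and a price $F$. It belongs to exactly the prescribed strategies and has latency $F\cdot(x/(|T|w))^d$. It \emph{fires} if every player of $T$ plays as prescribed, and its latency is then $F$. Otherwise its latency is at most $F\eu^{-d/|T|}$. Put $L=2\max_i\kappa_i$ and $M=d^{3r}$.
\begin{description}
\item[R3.] For any two players $u,v$ of the same ordinary stage with ranks $h$ and $h+1$, there is a guard of price $LM^h$ that prescribes ``$u$ off, $v$ on''.
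\item[R4.] Number the heavy stages by $t\in\mathbb Z_3$ in ring order. Call a joint choice of their $6r$ players \emph{legal} if it has the following form. In heavy stage $t$, exactly the players of ranks $1,\dots,z_t$ are on, where $0\le z_t\le2r$, and for some $t$,
\begin{equation}\label{eq:legal}
z_{t+2}=0\qquad\text{and}\qquad\max\{z_t,z_{t+1}\}=2r.
\end{equation}
For each illegal joint choice there is a guard that prescribes it. Its price is $LM^h$, where $h\in[6r]$ is the Hamming distance to the nearest legal choice.
\end{description}

\subsection{Analysis of the game}

\begin{lemma}\label{le:switch}
Let $u$ be a player of stage $i$. In every profile, her total latency on the resources R1--R2 is at most $L$, and her total latency on guards that do not fire is at most $d^{-3}\lambda_u\le L$. Suppose that $u$ changes her strategy, and that afterwards no guard in her new strategy fires.
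\begin{itemize}
\item[a.] If she switches on, stage $i-1$ is entirely on, and all players of higher rank in stage $i$ are off, then her latency falls by a factor of at least $\tau/(1+2/d)$.
\item[b.] If she switches off and stage $i-1$ is entirely off, then her latency falls by a factor greater than $d$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemma~\ref{le:links}, a suitable $C_0$ ensures $\alpha<\tau/(1+2/d)$. Also $\alpha\le\rho\le d$. Hence both switches in Lemma~\ref{le:switch} are $\alpha$-moves. Suppose that $S$ is an $\alpha$-approximate pure Nash equilibrium.

\emph{Step 1: no guard fires.}
Suppose that a guard R3 fires, and let $u$ be its off player, of rank $h$. Her latency is at least $LM^h$. Her on-strategy contains at most $V$ guards, each of price $LM^{h-1}$. After switching, her latency is thus at most $L+VLM^{h-1}<LM^h/d$, a contradiction.

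Suppose that the joint choice of the heavy players is at distance $h\ge1$ from the legal ones. Each of these players has latency at least $LM^h$, and one of them can reduce the distance to $h-1$. Her latency is then at most $2L+LM^{h-1}<LM^h/d$, again a contradiction.

So the joint choice of the heavy players is legal. Furthermore, if a player of an ordinary stage is off, then so are all players of higher rank in that stage.

\emph{Step 2: ordinary stages copy their predecessors.}
Let stage $i$ be ordinary, and suppose that stage $i-1$ is entirely on. If stage $i$ has an off player, choose one of least rank. All lower ranks are on, so no guard in her on-strategy would fire. All higher ranks are off, so Lemma~\ref{le:switch}a gives her an $\alpha$-move. Hence stage $i$ is entirely on.

Now suppose that stage $i-1$ is entirely off. If stage $i$ has an on player, choose one of greatest rank. No guard in her off-strategy would fire, so Lemma~\ref{le:switch}b gives her an $\alpha$-move. Hence stage $i$ is entirely off.

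\emph{Step 3: a heavy player can move.}
Choose $t$ as in \eqref{eq:legal}. We may assume $z_t>0$, since otherwise $z_{t+1}=2r$ and we can replace $t$ by $t+1$.

If $z_{t+1}<2r$, then $z_t=2r$. By Step 2, the predecessor of heavy stage $t+1$ is entirely on. The player of rank $z_{t+1}+1$ in heavy stage $t+1$ can switch on while keeping the joint choice legal, and Lemma~\ref{le:switch}a applies.

If $z_{t+1}=2r$, we use $z_{t-1}=z_{t+2}=0$. By Step 2, the predecessor of heavy stage $t$ is entirely off. The player of rank $z_t$ in heavy stage $t$ can switch off while keeping the joint choice legal, and Lemma~\ref{le:switch}b applies.

In both cases there is an $\alpha$-move at $S$. So the game has no $\alpha$-approximate pure Nash equilibrium.

\emph{Step 4: reduction to $A=1$.}
All latencies are monomials with positive coefficients. Nonexistence is witnessed by finitely many strict inequalities, so it survives a small perturbation that makes the coefficients rational. Scale them to integers, and replace each resource of latency $ax^q$ by $a$ copies of latency $x^q$.
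\end{proof}

\section{Summary}\label{sec:summary}

For polynomial latencies of degree at most $d$ with nonnegative coefficients, and weights in $[1,W]$, the best ratio that can be guaranteed lies between $(1-O(d^{-1/4}))\rho(d,W)$ and $\rho(d,W)$. By Lemma~\ref{le:rho}, its supremum over all degrees is exactly $\sqrt W$. Best response dynamics attain ratio $\rho/(1-\epsilon)$. For network games and explicitly listed strategies, a rounded initial profile makes the computation fixed-parameter tractable in $(d,W,A,1/\epsilon)$.

We have not determined the exact threshold for a fixed pair $(d,W)$. We also leave open whether a common strategy set permits an asymptotically smaller ratio.

\appendix
\section{Appendices: Mathematical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:rho}}

For $z\in[0,1]$ we have
\[
z\le\varphi(z)\le\min\{1,dz\},\qquad\varphi(z)\ge1-\eu^{-dz}\ge(1-1/\eu)\min\{1,dz\}.
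\]
The first chain gives $1\le\rho_j\le\min\{W,d^j\}^{1/(j+1)}$. Both sequences are at least $1$ and tend to $1$, so their maxima are attained. The same chain gives $\rho\le\bar\rho\le\min\{\sqrt W,d\}$. The second chain gives the lower bound in b and, with $j=1$, part c.

Finally, let $m=\min\{\sqrt W,d\}\ge1$. Then
\[
\frac m{\rho_0}=\frac m{d+1}+\frac m{2W}\le\frac m{m+1}+\frac1{2m}\le1,
\]
and equality throughout forces $m=d=W=1$. \qed

\subsection{Proof of Lemma~\ref{le:g}}

We use two properties of $\varphi$. First, $\varphi(z)/z=\sum_{i=0}^{d-1}(1-z)^i$ is nonincreasing on $(0,1]$. Second, $y\mapsto\ln\varphi(\eu^y)$ is concave on $(-\infty,0]$. Indeed, with $z=\eu^y<1$, its derivative is
\[
\frac{z\varphi'(z)}{\varphi(z)}=\frac{d}{\sum_{i=0}^{d-1}(1-z)^{-i}},
\]
which is nonincreasing in $z$.

For $w\in[1,W]$, put
\[
g_0(w)=\frac w\rho,\qquad g_j(w)=\frac{W}{\rho^{j+1}}\,\varphi\big((w/W)^{1/j}\big)^j\quad(j\ge1),\qquad g(w)=\sup_{j\ge0}g_j(w).
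\]
Each $g_j$ is nondecreasing. Each $g_j(w)/w$ is nonincreasing, because for $j\ge1$ it equals $\rho^{-j-1}(\varphi(z)/z)^j$ with $z=(w/W)^{1/j}$. Moreover, $g_0(1)\le1$ and $g_j(1)=(\rho_j/\rho)^{j+1}$ for $j\geq 1$, so $g(1)=1$. Thus $g$ is finite and has both monotonicity properties, which together imply continuity. Extending it by $g(w)=w$ on $[0,1]$ gives a. Part b is the inequality $g\ge g_0$.

For c, it suffices to show $g_j(v)\varphi(w/v)\le\rho\,g_{j+1}(w)$ for all $j\ge0$. For $j=0$ this reads $v\varphi(w/v)\le W\varphi(w/W)$, which follows from the first property. For $j\ge1$ it reads
\[
\varphi\big((v/W)^{1/j}\big)^j\,\varphi(w/v)\le\varphi\big((w/W)^{1/(j+1)}\big)^{j+1},
\]
which follows from the second property by Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{le:psi}}

For $k\in\{0,1\}$, the middle expression in a equals $wx^k$, and $g(w)\le w\le\rho g(w)$. The other claims are immediate for these $k$. So fix $2\le k\le d$, write $\Psi=\Psi_k$ and $\gamma_v=\gamma_{k,v}$, and put
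\[
q_v(x)=x^k-\frac{v^k}{k+1}.
\]
Integration gives
\begin{equation}\label{eq:gamma}
\gamma_v(x)=g(v)q_v(x)\quad(x\ge v),\qquad
\gamma_v(x)=\frac{g(v)}{v}\cdot\frac{k}{k+1}x^{k+1}\quad(0\le x\le v).
\end{equation}

\paragraph{Step 1: three inequalities.}
We claim that
\begin{align}
vq_v(x)+v'q_{v'}(x-v)&\le(v+v')q_{v+v'}(x)&&(v,v'\ge0,\ v+v'\le x),\label{eq:merge}\\
\frac{q_v(x)}{2x-v}&\le\frac{q_w(x)}{2x-w}&&(0<v\le w\le x),\label{eq:mono}\\
vq_v(x)-(v-w)q_{v-w}(x-w)&\le v\big(1-(1-w/v)^k\big)q_w(x)&&(0<w\le v\le x).\label{eq:cut}
\end{align}
In \eqref{eq:merge}, the right side minus the left side is
\[
\int_0^{v'}\Big[\big(x^k-(x-v)^k\big)-\big((z+v)^k-z^k\big)\Big]dz.
\]
This is nonnegative, because $(z+v)^k-z^k$ is nondecreasing in $z$ and $z\le x-v$.

For \eqref{eq:mono}, scale to $x=1$. The derivative of $q_v(1)/(2-v)$ has the sign of
\[
1-\frac{v^k}{k+1}-\frac k{k+1}v^{k-1}(2-v).
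\]
This is nonnegative on $[0,1]$, since $v^{k-1}(2-v)\le v(2-v)\le1$.

For \eqref{eq:cut}, scale to $v=1$ and write $z=1-w$ and $x=1+y$ with $y\ge0$. The claim becomes
\[
\frac{k(1-z^{k+1})}{k+1}+\sum_{i=1}^k\binom ki(1-z^{k+1-i})y^i
\le(1-z^k)\Big(1-\frac{w^k}{k+1}+\sum_{i=1}^k\binom kiy^i\Big).
\]
For $i\ge1$, the coefficients of $y^i$ satisfy the inequality because $z^{k+1-i}\ge z^k$. For the constant terms, the inequality is equivalent to $kz^kw\le(1-z^k)(1-w^k)$. This follows from $1-z^k\ge kwz^{k-1}$ and $1-w^k\ge z$.

\paragraph{Step 2: the supremum is attained.}
Clearly $\Psi\ge0$ and $\Psi(0)=0$. Fix $x>0$ and a sequence in \eqref{eq:psi}, and write $x_i=x-v_1-\dots-v_{i-1}$. We can make the entries sum to exactly $x$ without lowering the value. If their sum is too small, we append entries. Otherwise we delete the entries with $x_i\le0$, which contribute nothing, and replace the last remaining entry $v_n\ge x_n$ by $x_n$. This replacement does not lower the value, by \eqref{eq:gamma} and Lemma~\ref{le:g}a.

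The value is now $\sum_ig(v_i)q_{v_i}(x_i)$. Using $g(v)\le v$ and applying \eqref{eq:merge} repeatedly, we obtain
\begin{equation}\label{eq:psiup}
\Psi(x)\le xq_x(x)=\tfrac k{k+1}x^{k+1}.
\end{equation}
Since $g$ is the identity on $[0,1]$, inequality \eqref{eq:merge} also lets us merge two consecutive entries whose sum is at most $1$. Sequences with at most $n=\lceil2x+1\rceil$ entries therefore suffice. After padding with zeros, we maximize a continuous function on the compact set $\{v\in[0,W]^n:\sum_iv_i=x\}$. So an optimal sequence exists.

Prepending an entry to a sequence shows that
\begin{equation}\label{eq:bell}
\Psi(x)-\Psi(x-v)\ge g(v)q_v(x)\qquad(0<v\le\min\{x,W\}).
\end{equation}
For each $x>0$, equality holds for some such $v$. Indeed, take the first positive entry of an optimal sequence; the later entries contribute at most $\Psi(x-v)$.

\paragraph{Step 3: convexity.}
Each summand in \eqref{eq:psi} has the form $F(x)=\gamma_v(x-a)$ with $a\ge0$. We have $F'(x)=0$ for $x\le a$, and
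\[
\frac{F'(x)}x=k\,g(v)\min\Big\{1,\frac{x-a}v\Big\}(x-a)^{k-2}\Big(1-\frac ax\Big)\qquad(x>a).
\]
So $F'(x)/x$ is nonnegative and nondecreasing on $(0,\infty)$. Hence both $F$ and $y\mapsto F(\sqrt y)$ are convex on $[0,\infty)$. Sums and suprema preserve convexity, so both $\Psi$ and $y\mapsto\Psi(\sqrt y)$ are convex.

\paragraph{Step 4: proof of a.}
Since $h_k(w)=g(w)(x^k-q_w(x))\ge0$ and $\rho\ge1$, it suffices to prove
\[
g(w)q_w(x)\le\Psi(x)-\Psi(x-w)\le\rho\,g(w)q_w(x).
\]
The lower bound is \eqref{eq:bell}. For the upper bound, let $v$ give equality in \eqref{eq:bell} at $x$.

\emph{Case 1: $w\ge v$.} Convexity of $\Psi(\sqrt y)$, the bound $g(v)\le v$, and \eqref{eq:mono} give
\[
\frac{\Psi(x)-\Psi(x-w)}{w(2x-w)}\le\frac{\Psi(x)-\Psi(x-v)}{v(2x-v)}\le\frac{q_v(x)}{2x-v}\le\frac{q_w(x)}{2x-w}.
\]
Thus
\begin{equation}\label{eq:case1}
\Psi(x)-\Psi(x-w)\le w\,q_w(x),
\end{equation}
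and Lemma~\ref{le:g}b completes this case.

\emph{Case 2: $w<v$.} Apply \eqref{eq:bell} at the point $x-w$ with step $v-w$, and subtract it from the equality at $x$. Using Lemma~\ref{le:g}a, then \eqref{eq:cut} with $k\le d$, and finally Lemma~\ref{le:g}c, we get
\begin{align*}
\Psi(x)-\Psi(x-w)&\le g(v)q_v(x)-g(v-w)q_{v-w}(x-w)\\
&\le\frac{g(v)}v\big[vq_v(x)-(v-w)q_{v-w}(x-w)\big]\\
&\le g(v)\varphi(w/v)q_w(x)\le\rho\,g(w)q_w(x).
\end{align*}

\paragraph{Step 5: proof of b and c.}
For $0<v\le\min\{1,x\}$, convexity and \eqref{eq:bell} give $\Psi'(x)\ge q_v(x)$. Letting $v\to0$ yields $\Psi'(x)\ge x^k$. At the point $x+W$ with $w=W$, Case 1 always applies. So convexity and \eqref{eq:case1} give
\[
\Psi'(x)\le\frac{\Psi(x+W)-\Psi(x)}W\le(x+W)^k.
\]
This proves b. Part c follows by integrating the lower bound in b, and from \eqref{eq:psiup} and $g(w)\le w$. \qed

\subsection{Proof of Lemma~\ref{le:H}}

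Step 2 of Algorithm~\ref{alg:two} ensures $H(S^{(0)})\le\Ex_\pi[H]$, so we bound this expectation.

Let $S^*$ minimize $P$, and put $\Delta=\Ex_\pi[P]-P(S^*)$. Form $\pi'$ by letting each player use $s^*_u$ with probability $1/K$ and follow $\pi_u$ otherwise. This changes $y_e$ by $(x_e(S^*)-y_e)/K$. All loads lie in $[0,NW]$, where $c'_e\le Ad^2(NW)^{d-1}$. Taylor's theorem and the choice of $\pi$ give
\[
-\frac1{2K}\le B(\pi')-B(\pi)\le-\frac\Delta K+\frac1{2K}.
\]
Hence $\Delta\le1$.

Fix $e$, and let $Y=(x_e(S)-y_e)/\sqrt{W\mu_e}$. This is a sum of independent centered variables $Y_u$ with $|Y_u|\le1$ and $\sum_u\Ex[Y_u^2]\le y_e/\mu_e\le1$. Since $\eu^z\le1+z+z^2$ for $|z|\le1$, we get $\Ex[\eu^{\pm Y}]\le\eu$, and so $\Ex[\eu^{|Y|+1}]\le2\eu^2$. The inequality $z^n\le(n/\eu)^n\eu^z$ for $z\ge0$, with $n=2d+2\ge4$, now gives
\[
\Ex\big[(|Y|+1)^{2d+2}\big]\le2\eu^2(2/\eu)^4(d+1)^{2d+2}\le5(d+1)^{2d+2}.
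\]
We also have $Q_e\le(6W/\delta^2)^{d+1}(|Y|+1)^{2d+2}$ and $6(d+1)^2/\delta^2\le\Lambda$. Therefore $\Ex[Q_e]\le5(\Lambda W)^{d+1}$, which proves the bound on $H$.

For the runtime we use the ellipsoid method \cite{GLS}. Given a rational polytope described by linear constraints and a convex function whose values and subgradients are computable in polynomial time, it finds a rational feasible point within $\eta$ of the minimum. Its runtime is polynomial in the encoding length and $\log(1/\eta)$.

The function $B$ is convex in the expected loads. For a player with listed strategies, we use their probabilities as variables. For a network player, we use a unit flow with arc values in $[0,1]$. Afterwards we decompose this flow into at most $E$ paths and cycles and discard the cycles, which does not increase $B$. Since $\log K$ is polynomial in the input size, Step 1 takes polynomial time and returns supports of polynomial size.

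In Step 2, the constant $\min P$ can be ignored. The function $P$ is linear in the loads, and $Q_e$ is a polynomial of degree $2d+2$ in $x_e(S)$. The conditional moments of $x_e(S)$ up to that order are obtained by adding one independent summand at a time and applying the binomial theorem. This takes $O(Nd^2)$ operations on numbers of polynomial length. \qed

\subsection{Proof of Lemma~\ref{le:theta}}

Write $X_e=x_e(S^{(0)})$ and $Z_e=|X_e-y_e|+W$. We choose $\theta_{e,k}$ so that, for all $x\ge0$,
\begin{equation}\label{eq:tangent}
\theta_{e,k}\big(\Psi_k(X_e)-\Psi_k(x)\big)\le y_e^k(X_e-x)+Q_e(S^{(0)}).
\end{equation}

\emph{Case 1: $Z_e\le\delta y_e$.}
Here $0<(1-\delta)y_e\le X_e$ and $X_e+W\le(1+\delta)y_e$. Put $\theta_{e,k}=y_e^k/\Psi'_k(X_e)$. By Lemma~\ref{le:psi}b and $d\delta=\epsilon/5$,
\[
1-\frac\epsilon4\le(1+\delta)^{-d}\le\theta_{e,k}\le(1-\delta)^{-d}\le\frac1{1-\epsilon/5}\le1+\frac\epsilon4 .
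\]
Convexity gives $\Psi_k(X_e)-\Psi_k(x)\le\Psi_k'(X_e)(X_e-x)$, which implies \eqref{eq:tangent}.

\emph{Case 2: $Z_e>\delta y_e$.}
Put $\theta_{e,k}=1$. For $k=0$, \eqref{eq:tangent} is immediate. For $k\ge1$, Lemma~\ref{le:psi}c gives $\Psi_k(X_e)\le X_e^{k+1}$ and $\Psi_k(x)\ge x^{k+1}/(k+1)\ge y_e^kx-y_e^{k+1}$. Hence
\[
\Psi_k(X_e)-\Psi_k(x)\le y_e^k(X_e-x)+(X_e+y_e)^{k+1}.
\]
In this case $\mu_e\le Z_e/\delta$, so
\[
\max\{1,X_e+y_e\}\le\frac{3Z_e}\delta\le\frac{3Z_e^2}{\delta^2\mu_e}\le\frac{6\big((X_e-y_e)^2+W^2\big)}{\delta^2\mu_e}.
\]
Thus $(X_e+y_e)^{k+1}\le Q_e(S^{(0)})$, and \eqref{eq:tangent} holds again.

Now set $x=x_e(S)$ in \eqref{eq:tangent}, multiply by $a_{e,k}\le A$, and sum. The $\Psi$-terms of $\Phi^\theta(S^{(0)})-\Phi^\theta(S)$ total at most
\[
P(S^{(0)})-P(S)+(d+1)A\sum_eQ_e(S^{(0)})\le H(S^{(0)}).
\]
The $h$-terms of $\Phi^\theta(S)$ are nonnegative. By Lemma~\ref{le:psi}c, those of $\Phi^\theta(S^{(0)})$ total at most $\frac54\,dEAN\cdot\frac12W^{d+1}\le dEANW^{d+1}$. \qed

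\subsection{Proof of Lemma~\ref{le:links}}

\emph{Upward links.}
By homogeneity we may take $w=1$. Then $\beta(p)=(D+p)^d$, and the only value of $\sigma$ is $\beta(n)$. Hence $1/r\le1/n\le G_\uparrow\le1$. Since $n-1<kD/d\le n$ and $k\le d$,
\[
\frac{\sigma}{f(D)}\ge\Big(1+\frac kd\Big)^d\ge2^k\ge d^4,\qquad
\frac{\beta(n)}{\beta(1)}\le\eu^{(n-1)d/D}\le5^k.
\]
Next we show
\begin{equation}\label{eq:up}
G_\uparrow\ge(1-2k/d)\,\varphi(1/D).
\end{equation}
If $n=1$, then $G_\uparrow=1$ and \eqref{eq:up} holds. Otherwise $n\le2kD/d$. With $z=1/(D+n)$,
\[
\frac1{G_\uparrow}=\sum_{i=0}^{n-1}(1-iz)^d\le\sum_{i\ge0}(1-z)^{id}=\frac1{\varphi(z)}.
\]
Since $\varphi(z)/z$ is nonincreasing, $\varphi(z)\ge\frac D{D+n}\varphi(1/D)$. This gives \eqref{eq:up}.

\emph{The downward link.}
Let $X=2rV+rb$ be the full load. As $V/2<b\le V$, we have $\frac52rV\le X\le5rb$. All arguments of $f$ in $\beta$ and $\sigma$ lie in $[rb,X]$, so their values lie in $[5^{-k}\beta(n),\beta(n)]$. The arguments in $\sigma$ are at least $2rV\ge2rb$, so $f(rb)\le2^{-k}\sigma(\nu)\le d^{-4}\sigma(\nu)$. Also $G_\downarrow\le rb\le rV$. Comparing sums with integrals gives
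\begin{align*}
\bar\sigma&\ge b\sum_{l=1}^r(X-lb)^k\ge\int_{2rV-b}^{X-b}z^k\,dz\ge\frac{(X-V)^{k+1}-(2rV)^{k+1}}{k+1},\\
V\bar\beta&\le\int_0^{X+V}z^k\,dz=\frac{(X+V)^{k+1}}{k+1}.
\end{align*}
Consequently
\begin{equation}\label{eq:down}
G_\downarrow\ge V\big[(1-1/r)^{k+1}-(4/5)^{k+1}\big]=\big(1-O(d^{-1/4})\big)V.
\end{equation}

\emph{Bounds on $\tau$.}
First, $\tau\le(rD^j)^{1/(j+1)}\le\max\{r,D\}\le d^{5/4}$. For the lower bound, put $\psi(z)=z\varphi(1/z)=\sum_{i=0}^{d-1}(1-1/z)^i$ for $z\ge1$. This function takes values in $[1,d]$, and
\[
\rho=\psi(W^{1/j^*})^{j^*/(j^*+1)},\qquad
\tau\ge\big(1-O(d^{-1/4})\big)\psi(D)^{j/(j+1)},
\]
the latter by \eqref{eq:up} and \eqref{eq:down}. Since $\psi(d^{5/4})\ge d(1-d^{-1/4})$, we have $\psi(D)\ge(1-d^{-1/4})\psi(W^{1/j^*})$. The exponents $j/(j+1)$ and $j^*/(j^*+1)$ differ by at most $1/r$. Hence
\[
\psi(D)^{j/(j+1)}\ge d^{-1/r}(1-d^{-1/4})\rho=\big(1-O(d^{-1/4})\big)\rho ,
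\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{le:switch}}

Let $u=(\nu,p)$. On a resource R1 of link $i$ we always have $f_i(x)\le\beta_i(n_i)\le\bar\beta_i$. The values of each $\hat\sigma$ and each $\hat\beta$ sum to $1$. So the resources R1--R2 contribute at most $\kappa_i+\lambda_u/d\le L$ when $u$ is on, and at most $\kappa_{i-1}\le L$ when she is off.

By Lemma~\ref{le:links}, $G_\uparrow/\tau$ lies between $d^{-O(1)}$ and $2$. Since $j\le r$, any two of the numbers $\kappa_i$ differ by a factor $d^{O(r)}$. The same lemma gives $\hat\beta\ge5^{-k}/(2r)$ and $\hat\sigma\ge5^{-k}/(rV)$. Thus $L/\lambda_u\le d^{O(r)}$. The total latency of $u$ on guards that do not fire, divided by $\lambda_u$, is therefore at most
\begin{align*}
d^{O(r)}\,V M^{r^2}\eu^{-d/2}&\le\exp\big(O(r^3\log d)-d/2\big)&&\text{in an ordinary stage},\\
d^{O(r)}\,2^{6r}M^{6r}\eu^{-d/(6r)}&\le\exp\big(O(r^2\log d)-d/(6r)\big)&&\text{in a heavy stage}.
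\end{align*}
As $r^3\log d=o(d)$, both bounds are at most $d^{-3}$ for large $d$.

\emph{Proof of a.}
Before the switch, each resource R1 in the off-strategy of $u$ carries all its senders, player $u$, and all players $(\nu',p)$ with $\nu'$ in a later layer than $\nu$. The last group is present because its players have higher rank. By \eqref{eq:kappa}, the latency of $u$ is at least
\begin{equation}\label{eq:off}
\sum_{\nu''\in R_{i-2}}\kappa_{i-1}\,\hat\sigma_{i-2}(\nu'')\,\hat\beta_i(p)\,\frac{\sigma_{i-1}(\nu)}{\bar\beta_{i-1}}
=\kappa_{i-1}G_{i-1}\,\hat\sigma_{i-1}(\nu)\,\hat\beta_i(p)=\tau\lambda_u .
\end{equation}
After the switch, each resource R1 in her on-strategy carries at most $p$ senders, because the players $(\nu,p'')$ with $p''>p$ are off. These resources contribute at most
\[
\sum_{p'\in[n_{i+1}]}\kappa_i\,\hat\sigma_{i-1}(\nu)\,\hat\beta_{i+1}(p')\,\hat\beta_i(p)=\lambda_u .
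\]
With her private resource and the guards, her new latency is at most $(1+d^{-1}+d^{-3})\lambda_u\le(1+2/d)\lambda_u$.

\emph{Proof of b.}
Before the switch, her private resource alone has latency $\lambda_u/d$. After the switch, her resources R1 carry no senders. By Lemma~\ref{le:links}, they contribute at most $d^{-4}$ times the sum in \eqref{eq:off}. Since $\tau\le d^{5/4}$, her new latency is at most $(d^{-4}\tau+d^{-3})\lambda_u<d^{-2}\lambda_u$. \qed

\end{document}
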